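# Tracking the Instantaneous Optimum in Single-Receiver IoT Networks with Rate Targets

Claude

*Autonomous unpublished manuscript*

***Abstract*—Online power control is usually judged against the best fixed allocation in hindsight, because the optimum of each slot moves both with the channel and with the decisions of the other devices. We ask whether devices can compete with this moving optimum at a cost governed by the channel alone. We show that they can when they share one receiver, for the power-plus-rate-penalty loss of Marcastel, Belmega, Mertikopoulos and Fijalkow. Suppose that all devices follow our rule, that the received power is bounded, and that a bound $V\le T$ on the total variation of the log-gains over $T$ slots is known. Each device then has regret $\mathcal O(T^{1/3}+\sqrt{TV})$ against its slot-by-slot optimum with per-subcarrier feedback, and $\mathcal O(T^{3/5}+T^{2/3}V^{1/3})$ when it sees only the exact value of its loss. No weak-interference condition is needed, although the game is in general neither potential nor monotone. For static single-receiver networks, we prove that almost every channel has a unique equilibrium, and at most one under hard rate constraints. We also characterize the hard targets that admit an equilibrium for almost every channel. They include all targets when there are no more devices than subcarriers.**

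***Index Terms*—IoT networks, dynamic regret, water-filling, rate constraints, scalar feedback**

## I. Introduction

Battery-powered devices that share a band must each find the least power that delivers their rate, without knowing the coming channel or interference. Marcastel, Belmega, Mertikopoulos and Fijalkow [1] model this task by a loss that adds the power spent to a penalty for missing a rate target. Their algorithms compete with the best *fixed* allocation. They set aside the instantaneous optimum as an unrealistic benchmark, and leave hard rate constraints open.

The instantaneous optimum moves for two reasons: the physical channel changes, and the other devices react. The second cause is produced by the power control rule itself. Even on a constant channel, two water-filling devices can chase each other forever. This suggests a question that a fixed benchmark hides.

*Can every device compete with its own instantaneous optimum, paying only for the variation of the physical channel?*

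We answer affirmatively for networks with one receiver, which is the configuration simulated in [1].

### A. Summary of contributions and paper outline

In our rule, each device averages its past water levels (power plus effective noise) and fills steeply over these averages. On a constant channel, the private averages are rescaled copies of a single vector, which evolves by a contraction. We show that this structure withstands channel variation and feedback errors.

Section III gives the regret bound for per-subcarrier feedback. With a suitable tuning, it depends on the population only through the total demand and the received power. For slow drift and a load below the number of subcarriers, large enough penalties and budgets also give a rate guarantee in every slot after a transient. Section IV treats exact scalar feedback. Section V proves the uniqueness and existence results for static channels.

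Unlike the guarantees of [1], ours require a common receiver and that all devices follow the rule. They give sublinear regret when the channel variation is sublinear, a condition that is necessary. We do not claim that the exponents are optimal; Proposition 1 shows what additional signaling can achieve.

### B. Related works

The regret bounds of [1], [3] concern fixed allocations, as does the recent $\sqrt T$ bound for general convex losses with scalar feedback [4]. Classical dynamic regret bounds [5], [6] depend on the variation of the losses or of their minimizers. Here that variation includes the moves of the other devices, which is what must be controlled. Nash equilibrium tracking is understood in strongly monotone, zero-sum and potential games [7], [8], and has been studied for rate maximization under Markov fading [9]. Our game is in none of these classes.

The closest work on static channels is by Pang, Scutari, Facchinei and Wang [2], who study power minimization under hard rate constraints with arbitrary receivers. Their uniqueness and convergence results (Theorems 9, 14 and 18 of the arXiv version) require a certain matrix to have positive principal minors. With a common receiver, row $i$ of this matrix has diagonal entry $e^{-R_i}$ and other entries at most $-e^{R_i}$, where $R_i$ is the target. The condition therefore fails for every such network with at least two devices. Their existence condition (Theorem 5) becomes $\sum_i(1-e^{-R_i})<1$, however many subcarriers there are.

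For rate *maximization* with one receiver, a concave potential yields convergence [10], [11], and the equilibrium is almost surely unique [11]. We borrow from [11] the observation that equilibrium supports are generically forests. Rate targets destroy the potential.

We also use standard interference functions [12], their contraction in logarithmic coordinates [13], and the maximal-ratio argument for markets with gross substitutes [14]. Averaging was used to stabilize water-filling in [15], where it acts on the transmit covariances.

## II. Model and Problem Formulation

There are $M$ devices, $S$ subcarriers and one receiver, which treats interference as noise. Let $g_i^s(t)>0$ be the gain of device $i$ on subcarrier $s$ in slot $t$, divided by the noise power. Vector operations are entrywise, rates are in nats, and $|q|=\sum_s q^s$.

Device $i$ chooses $p_i(t)$ in $\mathcal P_i=\{q\ge0:|q|\le P_i\}$. The received power, the effective gains and the *water levels* are
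$$
I=1+\sum_j g_jp_j,\qquad w_i=\frac{g_i}{I-g_ip_i},\qquad c_i=p_i+\frac1{w_i}=\frac{I}{g_i}. \tag{1}
$$
Following [1], a device with positive parameters $R_i,\lambda_i,P_i$ has loss
$$
L_i(q;w)=|q|+\lambda_i\,[R_i-r(q;w)]^+,\qquad r(q;w)=\sum_s\log(1+w^sq^s).
$$
Its *gap* and its *dynamic regret* are
$$
G_i(t)=L_i(p_i(t);w_i(t))-\min_{q\in\mathcal P_i}L_i(q;w_i(t)),\qquad D_i(T)=\sum_{t=1}^TG_i(t).
$$
The dynamic regret dominates the regret studied in [1]. A profile at which all gaps vanish is a Nash equilibrium.

For positive arrays, let $d(a,a')=\|\log a-\log a'\|_\infty$. The channel *variation* is
$$
V_T=\sum_{t=1}^T d(g(t),g(t-1)),
$$
and the *drift* is at most $\delta$ if every summand is. Put $\bar P_i=\min\{P_i,\lambda_iR_i\}$. Throughout, $\Gamma$ is a number such that
$$
1+\sum_i g_i^s(t)\bar P_i\le\Gamma\qquad\text{for all }s,t.
$$

Two examples show the obstacles.

*Example 1 (cycling).* Take $M=2$, $S=1$, unit gains, $P_i=10$, $(\lambda_1,R_1)=(4,\log5)$ and $(\lambda_2,R_2)=(20,\log3)$. For $p_1\le 3$, the best responses are $p_1=[3-p_2]^+$ and $p_2=2(1+p_1)$. They cycle:
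$$
(0,2)\to(1,2)\to(1,4)\to(0,4)\to(0,2).
$$
Each move strictly helps the mover, so there is no potential, even an ordinal one. When $(1,4)$ is crossed in direction $(1,1)$, $\partial L_2/\partial p_2$ jumps down while $\partial L_1/\partial p_1$ is continuous. Hence the game is not monotone.

*Example 2 (jumps).* Take $M=S=2$, $R_i=\log2$, $P_i=2$ and $(\lambda_1,\lambda_2)=(3,6)$. Let $g_1^1=g_2^2=1+\epsilon$, and let the other gains be one. For small $\epsilon\ne0$, each device uses only its better subcarrier at the equilibrium, which is unique by Theorem 4. Alternating the sign of $\epsilon$ makes the equilibrium travel a distance of order $T$, while $V_T$ is arbitrarily small.

## III. Per-Subcarrier Feedback

Suppose that after each slot, device $i$ receives a positive estimate $\tilde c_i(t)$ of $c_i(t)$, with error $\eta_t=d(\tilde c(t),c(t))$. Exact feedback amounts to knowing the past effective gains $w_i(t)$, as the water-filling baseline of [1] does.

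Let $\phi(x)=-\log(1-x)$ for $x<1$, and $\phi(x)=\infty$ otherwise. A subcarrier with power $p$ and level $c$ carries rate $\phi(p/c)$. Fix a slope $\beta_i>0$. For a positive vector $b$, let $m_i(b)$ be the largest $m$ such that $q=\beta_i[m-b]^+$ satisfies
$$
m\le\lambda_i,\qquad |q|\le P_i,\qquad \sum_s\phi(q^s/b^s)\le R_i, \tag{2}
$$
and put $Q_i(b)=\beta_i[m_i(b)-b]^+$. As in ordinary water-filling, computing $Q_i$ is a one-dimensional search.

> **LAW algorithm: Level-Averaging Water-filling (device $i$)**
>
> **Parameters:** slope $\beta_i$; common step $\alpha\in(0,1/2]$ with $\alpha(1+\sum_j\beta_j)\le1$.
>
> **Initialization:** stay silent in a pilot slot $t=0$, and set $b_i(1)=\tilde c_i(0)$.
>
> **Repeat** for $t=1,2,\dots$
> - Transmit at $p_i(t)=Q_i(b_i(t))$.
> - Receive $\tilde c_i(t)$.
> - Update $b_i(t+1)=(1-\alpha)b_i(t)+\alpha\,\tilde c_i(t)$.

To see why this works, take a constant channel and exact feedback. Then $g_ib_i(t)$ is the same vector $J(t)$ for all devices, and
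$$
J(t+1)=\alpha+\Big(1-\alpha-\alpha\sum_i\beta_i\Big)J(t)+\alpha\sum_i\beta_i\max\big\{J(t),\,g_i\,m_i(J(t)/g_i)\big\}.
$$
This map is increasing in $J$, and it grows less than proportionally when $J$ is scaled up. It is thus a standard interference function, although the best-response map is not. On a varying channel the devices no longer agree on $J$, and Appendix B controls their disagreement.

**Theorem 1.** *Suppose that all devices run LAW, and let $U=V_T+2\sum_{t=0}^T\eta_t$. For every sequence of gains and errors,*
$$
\frac{D_i(T)}{\lambda_iR_i}\le\theta_iT+4e^{R_i}\left(\frac{\Gamma^2}{\alpha}+\frac{50\,\Gamma^3U}{\alpha^2}\right),
\qquad
\theta_i=\min\left\{\frac1{2\beta_i^2},\frac{e^{R_i}-1}{\beta_i}\right\}. \tag{3}
$$

*Tuning the slopes:* Steep slopes reduce the bias $\theta_i$, but they force a small step and hence slow adaptation. Substitution in (3) gives two useful choices.

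**Corollary 1.** *Let $V$ be a known number with $U\le V\le T$.*

*(a) Take $\beta_i=\beta=\min\{T^{1/3},(T/V)^{1/4}\}$ and $\alpha=1/(1+M\beta)$. Then*
$$
D_i(T)=\lambda_iR_i\,\mathcal O\big(T^{1/3}+\sqrt{TV}\big),
$$
*with a constant depending only on $M,\Gamma,R_i$.*

*(b) Let $\Lambda\ge\max\{1,\sum_j(e^{R_j}-1)\}$. Take $\beta=\min\{\sqrt T,(T/V)^{1/3}\}$, $\beta_i=\beta(e^{R_i}-1)$ and $\alpha=1/(1+\Lambda\beta)$. Then*
$$
D_i(T)=\lambda_iR_i\,\mathcal O\big(\sqrt T+T^{2/3}V^{1/3}\big),
$$
*with a constant depending only on $\Lambda$ and $\Gamma$.*

The second tuning suits large populations of low-rate devices, since neither $M$ nor $S$ enters the bound.

Under bounded drift, the guarantee holds slot by slot. This lets us address, in our setting, the hard constraints raised in [1, footnote 1].

**Theorem 2.** *Suppose that feedback is exact and the drift is at most $\delta\in(0,1]$. Let all devices run LAW with $\beta_i=\delta^{-1/4}$ and $\alpha=1/(1+M\delta^{-1/4})$. Put $\omega=300M^2\Gamma^3\sqrt\delta$. The following hold in every slot $t\ge1+2M\Gamma\delta^{-1/4}\log(1/\delta)$.*

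*(a) Every gap satisfies $G_i(t)\le3\lambda_iR_ie^{R_i}\omega$.*

*(b) Suppose also that, for some $\gamma\in(0,1)$,*
$$
\sum_jR_j\le(1-\gamma)S,\qquad \omega\le\gamma/4,\qquad \lambda_jg_j^s(t)\ge8/\gamma,\qquad P_j\ge\lambda_jR_j
$$
*for all $j,s$. Then device $i$ achieves rate at least $\bar R_i=(1-e^{R_i}\omega)R_i$. Its power exceeds the least power that achieves $\bar R_i$ in that slot by at most $4\lambda_iR_ie^{R_i}\omega$.*

Under these conditions, a rate margin of order $\sqrt\delta$ removes all outages after the transient. The load condition is nearly necessary for small targets, by Corollary 2 below.

The next result places these bounds among all policies. Part (b) uses the known idea of encoding channel information in the transmit powers [16].

**Proposition 1.** *(a) There is a one-device network in which, for every $\delta\le\log2$, each strictly causal policy has expected dynamic regret at least $\delta T/2$ on some channel with drift at most $\delta$.*

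*(b) Suppose that the devices are numbered and know all parameters $(\lambda_j,R_j,P_j)$, a compact interval in $(0,\infty)$ containing all gains, and a small drift bound $\delta$. With exact feedback, a signaling protocol achieves gaps $\mathcal O(\delta\log(1/\delta))$ after $\mathcal O(\log(1/\delta))$ slots. The constants depend on the network and the interval.*

The optimal average gap is therefore of order $\delta$, up to a logarithm. In the protocol of (b), every device reconstructs and solves the whole game. LAW achieves order $\sqrt\delta$ without messages or device indices, and keeps only $S$ numbers as its state.

## IV. Zeroth-Order Feedback

Now suppose that a device observes only the exact value of its loss. This value says nothing about the channel beyond success when the target is met, so the devices must probe at low power. By (1), the levels are affine in the power profile. Two weak probes therefore determine the level at the intended profile, and all devices can probe at once.

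Fix a common $\xi\in(0,1/2]$ with $2\xi g_i^s(t)\bar P_i\le R_i$ for all $i,s,t$.

> **LAW$_0$ algorithm (device $i$)**
>
> Divide time into frames $k=0,1,\dots$ of $F\ge2S$ slots. Frame $k$ performs step $k$ of LAW, with intended allocation $p_i$ (zero in frame $0$).
> - For each $s$, spend two slots on subcarrier $s$ alone, at powers $\xi\bar P_i$ and $(1-\xi)\xi\bar P_i+\xi p_i^s$.
> - Recover the corresponding levels $A$ and $B$ from the two losses.
> - Set $\tilde c_i^s=A+(B-A)/\xi$, clipped to $[A/\Gamma,\Gamma A]$.
> - Transmit at $p_i$ for the rest of the frame.

A probe of power $q\in(0,2\xi\bar P_i]$ has rate $\log(1+w_i^sq)<g_i^sq\le R_i$. The penalty is thus active, and the loss reveals $w_i^s$ and the level.

**Theorem 3.** *Let $V$ be a known number with $V_T\le V\le T$. Let all devices run LAW$_0$ with*
$$
\beta_i=\beta=\min\{T^{1/5},(T/V)^{1/6}\},\qquad \alpha=\frac1{1+M\beta},\qquad F=\lceil2S\beta^2\rceil.
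$$
*Then*
$$
D_i(T)=\lambda_iR_i\,\mathcal O\big(T^{3/5}+T^{2/3}V^{1/3}\big),
$$
*with a constant depending only on $M,S,\Gamma,\xi,R_i$.*

For $V=o(T^{1/4})$, this is below the $T^{3/4}$ cumulative bound of [1], and it holds against the stronger benchmark.

## V. Static Channels

We now fix the gains and identify the state that LAW approaches. Call $g$ *generic* if
$$
\prod_{l=1}^kg_{i_l}^{s_l}\ne\prod_{l=1}^kg_{i_{l+1}}^{s_l}\qquad(i_{k+1}=i_1)
$$
for all $k\ge2$, distinct devices $i_l$ and distinct subcarriers $s_l$. Call $(g,\lambda)$ generic if this remains true after adding a fictitious subcarrier $0$ with $g_i^0=1/\lambda_i$. For each $\lambda$, both conditions exclude only a null set of gains.

**Theorem 4.** *On any constant channel with exact feedback, LAW with a common slope $\beta$ converges geometrically to a profile $p^\beta$ with gaps at most $\lambda_iR_i/(2\beta^2)$. Every limit point of $p^\beta$ as $\beta\to\infty$ is a Nash equilibrium. If $(g,\lambda)$ is generic, there is exactly one equilibrium, and $p^\beta$ tends to it.*

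In the *hard game* of [2], each device minimizes $|p_i|$ subject to $r(p_i;w_i)\ge R_i$, with no power budget. An equilibrium may fail to exist, because each increase in power can provoke further increases. We identify the exact obstruction.

A *saturating forest* for the targets $(R_i)$ is a matrix $x\in[0,1)^{M\times S}$ whose positive entries form an acyclic bipartite graph and which satisfies
$$
\sum_ix_i^s=1\quad\text{for all }s,\qquad\sum_s\phi(x_i^s)\le R_i\quad\text{for all }i.
$$

**Theorem 5.** *Consider the hard game with one receiver.*

*(a) For generic $g$, there is at most one equilibrium. If it exists, it is also the unique equilibrium of the penalized game for all sufficiently large $\lambda_i,P_i$, so that $p^\beta$ tends to it.*

*(b) If the targets have no saturating forest, an equilibrium exists for every generic $g$.*

*(c) If they have one, there is a nonempty open set of gains with no equilibrium.*

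**Corollary 2.** *If $M\le S$, or if $\sum_iR_i\le S$, the hard game has exactly one equilibrium for every generic $g$. If $\sum_i(1-e^{-R_i})\ge S$, no power profile meets the targets.*

Thus all targets are attained at equilibrium on generic channels if and only if $M\le S$. For small targets, the admissible load is about $S$ times that given by [2, Theorem 5], and it nearly matches what a central planner could support with the same decoder.

## VI. Conclusions

With one receiver, devices can follow their instantaneous optima whenever the channel has sublinear variation, even under strong interference and with scalar feedback. The reason is that their averaged water levels obey a common contraction, although the game has no potential.

Our constants are conservative, especially in $\Gamma$, and we have not tested the algorithms numerically. We do not know whether a rule as simple as LAW can reach the order $\delta$ of Proposition 1. We make no claim for several receivers.

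## Appendix

### A. Single-device estimates

We drop the device index. Let $0\le\zeta\le1$ and $w'\ge(1-\zeta)w$. Concavity of the logarithm gives
$$
r(q;w')\ge(1-\zeta)\,r(q;w),\qquad\text{hence}\qquad L(q;w')\le L(q;w)+\lambda R\zeta. \tag{4}
$$

Call $(p,m)\in\mathcal P\times(0,\lambda]$ *maximal* for $w$ if $r(p;w)\le R$ and at least one of the equalities $m=\lambda$, $r(p;w)=R$, $|p|=P$ holds. Put $(a,\nu)=(m,0)$ if one of the first two holds, and $(a,\nu)=(\lambda,\lambda/m-1)$ otherwise. The function
$$
|q|+a(R-r(q;w))+\nu(|q|-P)
$$
is at most $L(q;w)$ on $\mathcal P$, with equality at $p$. Since $1+\nu=a/m$, every $q\in\mathcal P$ satisfies
$$
L(p;w)-L(q;w)\le a\sum_s\left[\frac{p^s-q^s}{m}+\log\frac{q^s+1/w^s}{p^s+1/w^s}\right],\qquad 0<a\le\lambda. \tag{5}
$$
Each summand vanishes at $q^s=p^s$. Its unique maximizer over $q^s\ge0$ is $[m-1/w^s]^+$.

**Lemma 1.** *The minimizer of $L(\cdot;w)$ on $\mathcal P$ is unique. It is characterized by $p=[m-1/w]^+$ with $(p,m)$ maximal.*

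*Proof.* Raising $m$ from zero until one of the three equalities holds produces such a pair. By (5), any such $p$ is the unique minimizer. ∎

**Lemma 2.** *Let $p=Q(b)$ and $m=m(b)$.*

*(i) We have $|p|<\lambda R$, and so $|p|\le\bar P$.*

*(ii) For every positive $b'$, $d(m(b),m(b'))\le d(b,b')$.*

*(iii) For any $w$, put $\rho=\|(p+1/w)/b-1\|_\infty$ and $\zeta=\min\{1,e^R\rho\}$. The gap of $p$ under $w$ is at most $\lambda R(\theta+2\zeta)$, with $\theta$ as in (3). Moreover, $r(p;w)\ge(1-\zeta)\sum_s\phi(p^s/b^s)$.*

*Proof.* Write $x=p/b$. By (2), $\sum_sx^s\le R$ and $1-x^s\ge e^{-R}$. On the support of $p$ we have $b^s<m\le\lambda$, which gives (i).

Increasing $b$ relaxes (2), so $m(\cdot)$ is nondecreasing. If $\kappa\ge1$ and $m'$ satisfies (2) for $\kappa b$, then $m'/\kappa$ satisfies it for $b$. Hence $b'\le\kappa b$ implies $m(b')\le\kappa m(b)$, which gives (ii).

For (iii), first consider the nominal channel $\hat w=1/(b-p)$. Its rate is $r(p;\hat w)=\sum_s\phi(x^s)$, so $(p,m)$ is maximal for $\hat w$. In (5), a summand with $p^s=0$ is nonpositive because $b^s\ge m$. If $p^s>0$, then $m/b^s=1+x^s/\beta$, and the summand is at most
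$$
\frac{b^s}{m}-1+\log\frac m{b^s}\le\frac{(x^s)^2}{2\beta^2}.
$$
Since $\sum_s(x^s)^2\le R$, the nominal gap is at most $\lambda R/(2\beta^2)$.

For the other bound on the nominal gap, put
$$
w'=\frac1{\max\{b,m\}-p}\le\hat w,\qquad R'=R-r(p;\hat w)+r(p;w')\le R.
$$
Then $p=[m-1/w']^+$, and $(p,m)$ is maximal for $w'$ with target $R'$. So $p$ minimizes the corresponding loss $L'$, and
$$
L(p;\hat w)=L'(p)\le L'(q)\le L(q;w')\qquad(q\in\mathcal P).
$$
Also $\hat w/w'-1=x/(\beta(1-x))\le(e^R-1)/\beta$. By (4), the nominal gap is at most $\lambda R(e^R-1)/\beta$.

Finally,
$$
\frac{\hat w}{w}-1=\frac{(p+1/w)/b-1}{1-x}
$$
has entries of absolute value at most $e^R\rho$. Hence $w\ge(1-\zeta)\hat w$ and $\hat w\ge(1-\zeta)w$. Applying (4) in both directions proves (iii). ∎

### B. Per-subcarrier feedback: proof of Theorem 1

Define $J(1)=I(0)=\mathbf 1$ and $J(t+1)=(1-\alpha)J(t)+\alpha I(t)$. By Lemma 2(i), all entries of $I(t)$ and $J(t)$ lie in $[1,\Gamma]$. Put
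$$
h_i(t)=\frac{J(t)}{b_i(t)},\qquad \tilde g_i(t)=\frac{I(t)}{\tilde c_i(t)},\qquad \epsilon_t=d(h(t),\tilde g(t)).
$$
Then $d(\tilde g(t),g(t))=\eta_t$ and $h(1)=\tilde g(0)$. The variation of $\tilde g$ is at most $U$.

*Step 1: $h$ follows the channel.* The update of $b_i$ gives
$$
\frac1{h_i(t+1)}=\frac{1-\tau}{h_i(t)}+\frac\tau{\tilde g_i(t)},\qquad
\tau=\frac{\alpha I(t)}{J(t+1)}\in\Big[\frac\alpha\Gamma,\ \min\{1,\alpha\Gamma\}\Big]. \tag{6}
$$
Consequently,
$$
e^{-(1-\tau)\epsilon_t}\le\frac{\tilde g_i(t)}{h_i(t+1)}\le(1-\tau)e^{\epsilon_t}+\tau\le\exp\big(\epsilon_t-\tau(1-e^{-\epsilon_t})\big),
$$
where the first inequality is the weighted arithmetic-geometric mean inequality. Since $1-e^{-u}\ge\frac12\min\{1,u\}$,
$$
d(h(t+1),\tilde g(t))\le\epsilon_t-\frac\alpha{2\Gamma}\min\{1,\epsilon_t\}. \tag{7}
$$
The triangle inequality and telescoping give $\sum_{t=1}^T\min\{1,\epsilon_t\}\le2\Gamma U/\alpha$. Setting $z_t=\min\{1,\epsilon_t+\eta_t\}$, we obtain
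$$
\sum_{t=1}^Tz_t\le\frac{3\Gamma U}{\alpha}. \tag{8}
$$
For $|u|\le1$ we have $|\log(1-\tau+\tau e^u)|\le2\tau|u|$. Together with (6), this shows that whenever $z_t<1$,
$$
d(h(t),g(t))\le z_t,\qquad d(h(t+1),h(t))\le2\alpha\Gamma z_t. \tag{9}
$$

*Step 2: the increments of $J$ contract.* Let $\Delta_t=d(J(t+1),J(t))$. The ratio $J(t+1)/J(t)=1-\alpha+\alpha I(t)/J(t)$ lies between $\Gamma^{-\alpha}$ and $e^{\alpha\Gamma}$, so $\Delta_t\le\alpha\Gamma$. We claim that
$$
\Delta_{t+1}\le\Big(1-\frac\alpha\Gamma\Big)\Delta_t+8\alpha\Gamma(z_t+z_{t+1}). \tag{10}
$$
This is immediate if $z_t$ or $z_{t+1}$ equals one, so assume that both are smaller.

Write $J(t+1)=\alpha+Z(t)$, where $Z=(1-\alpha)J+\alpha\sum_ig_ip_i$. Replacing $g$ by $h$ gives
$$
Y=(1-\alpha)J+\alpha\sum_ih_ip_i
=\Big(1-\alpha-\alpha\sum_i\beta_i\Big)J+\alpha\sum_i\beta_i\max\{J,\,h_i\,m_i(J/h_i)\}.
$$
All coefficients on the right are nonnegative. Lemma 2(ii) and (9) therefore give
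$$
d(Y(t+1),Y(t))\le\Delta_t+2\,d(h(t+1),h(t))\le\Delta_t+4\alpha\Gamma z_t.
$$
By (9), corresponding entries of $Z(t)$ and $Y(t)$ differ by at most $\alpha(e^{z_t}-1)\Gamma\le2\alpha\Gamma z_t$. All these entries are at least $1/2$, so $d(Z(t),Y(t))\le4\alpha\Gamma z_t$. The same holds at $t+1$. Hence
$$
d(Z(t+1),Z(t))\le\Delta_t+8\alpha\Gamma(z_t+z_{t+1}).
$$
The map $u\mapsto\log(\alpha+e^u)$ has slope at most $1-\alpha/\Gamma$ wherever $\alpha+e^u\le\Gamma$. This proves (10).

Summing (10) over $t<T$ and using (8) gives
$$
\sum_{t=1}^T\Delta_t\le\Gamma^2+16\Gamma^2\sum_{t=1}^Tz_t\le\Gamma^2+\frac{48\Gamma^3U}{\alpha}. \tag{11}
$$

*Step 3: from increments to gaps.* Put $y_t=\Delta_t/\alpha+z_t$ and $\rho_t=\max_i\|c_i(t)/b_i(t)-1\|_\infty$. In slot $t$,
$$
\frac{c_i}{b_i}=\frac IJ\cdot\frac{h_i}{g_i},\qquad
\Big\|\frac IJ-1\Big\|_\infty\le\frac{e^{\Delta_t}-1}\alpha\le e^{\Delta_t/\alpha}-1.
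$$
If $y_t<1$, then (9) yields $\rho_t\le e^{y_t}-1\le2y_t$. So in every slot, by Lemma 2(iii),
$$
\min\{1,\rho_t\}\le2y_t,\qquad G_i(t)\le\lambda_iR_i\big(\theta_i+4e^{R_i}y_t\big). \tag{12}
$$
By (8), (11) and $\alpha\le1/2$, we have $\sum_ty_t\le\Gamma^2/\alpha+50\Gamma^3U/\alpha^2$. Summing (12) proves (3). ∎

### C. Bounded drift: proofs of Theorem 2 and Proposition 1

*Theorem 2(a).* We have $z_t\le2\Gamma\delta/\alpha$. This is trivial if the right side exceeds one, and otherwise follows from (7) by induction. Iterating (10) then gives
$$
y_t\le\Gamma e^{-\alpha(t-1)/\Gamma}+\frac{33\Gamma^3\delta}{\alpha^2}.
$$
Since $1/\alpha\le2M\delta^{-1/4}$, we get $2y_t\le\omega$ in the stated slots. Now use (12) with $\theta_i\le\sqrt\delta/2$.

*Theorem 2(b).* By (12), $\rho_t\le\omega\le\gamma/4$. By Lemma 2(i), no budget constraint in (2) is tight.

Suppose that $m_i(b_i)=\lambda_i$ for some $i$. Since $p_i/b_i<1$ and $\beta_i\ge1$, every entry of $b_i$ exceeds $\lambda_i/2$. Hence $I^s=g_i^sc_i^s\ge3\lambda_ig_i^s/8\ge3/\gamma$ for all $s$. This gives
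$$
S\Big(1-\frac\gamma3\Big)\le\sum_s\Big(1-\frac1{I^s}\Big)=\sum_{j,s}\frac{p_j^s}{c_j^s}\le\frac{\sum_jR_j}{1-\gamma/4}\le\frac{(1-\gamma)S}{1-\gamma/4},
$$
which is false. So every rate constraint in (2) is tight, and Lemma 2(iii) gives rate at least $\bar R_i$.

If $q\in\mathcal P_i$ achieves $\bar R_i$, then
$$
|p_i|\le L_i(q;w_i)+G_i\le|q|+\lambda_i(R_i-\bar R_i)+G_i\le|q|+4\lambda_iR_ie^{R_i}\omega.
$$
If $|q|>P_i$, the power bound is trivial. ∎

*Proposition 1(a).* Take $S=1$, $R=\log2$, $\lambda=8$ and $P=2$. Draw the gains independently and uniformly from $\{1,e^{-\delta}\}$. The loss has slope one to the right of $1/g$ and slope at most $-1$ to its left. Thus $G(t)\ge|p(t)-1/g(t)|$, whose conditional expectation given the past is at least $(e^\delta-1)/2\ge\delta/2$. ∎

*Proposition 1(b).* Work in frames, each with a commonly known profile $p$ satisfying $|p_j|\le\bar P_j$. Initially $p=0$. The devices transmit the base profile $(1-K\delta)p$, where $K$ is a large constant. Each records its levels in the first slot of the frame and rounds them to accuracy $\delta$, using $\mathcal O(\log(1/\delta))$ bits.

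The devices broadcast these bits in turn, using two slots per bit. The first slot uses the base profile. In the second, sender $j$ adds $K\delta\bar P_j$ on subcarrier $1$ if its bit is one. Between the two slots, $\log c_i^1$ changes by at most $2\delta$ for a zero. For a one, it rises by at least
$$
\log\big(1+K\delta g_{\min}\bar P_j/\Gamma\big)-2\delta>2\delta,
$$
for large $K$ and small $\delta$, where $g_{\min}$ is the known lower bound on the gains. So all devices decode all bits.

From $1/I=1-\sum_j(1-K\delta)p_j/c_j$ and $g_i=I/c_i$, they obtain a common estimate of the first slot's gains, with error $\mathcal O(\delta)$. Each simulates LAW on this estimate until all gaps are at most $\delta$, which is possible by Theorem 4. The result is the profile of the next frame.

Gaps are Lipschitz in powers and gains on the compact sets involved, and a frame lasts $\mathcal O(\log(1/\delta))$ slots. The claim follows. ∎

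### D. Zeroth-order feedback: proof of Theorem 3

Complete the last frame, if necessary, with constant gains. Let the frames be $0,\dots,K$, so that $K\le T/F$. Let $g[k]$ be the gains in the first slot of frame $k$, and $v_k$ the variation within that frame. Both $\sum_kv_k$ and the variation of $(g[k])_k$ are at most $V$.

Fix $k,i,s$ and write $v=v_k$. Let $A_0,B_0,c$ be the levels that the two probes and the intended profile would produce under $g[k]$. They lie within a factor $\Gamma$ of one another, and
$$
c=\frac{B_0-(1-\xi)A_0}{\xi}.
$$
By (1), $d(A,A_0)$ and $d(B,B_0)$ are at most $2v$.

If $v\le\xi/(16\Gamma)$, the unclipped estimate has relative error at most $2\Gamma(e^{2v}-1)/\xi\le8\Gamma v/\xi\le1/2$. Its logarithmic error is then at most $16\Gamma v/\xi$. Clipping preserves this bound, because the clipping interval contains $cA/A_0$. For larger $v$, clipping alone bounds the logarithmic error by $2\log\Gamma+2v$. In both cases,
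$$
\eta_k\le32\Gamma^2v_k/\xi.
$$
Theorem 1 thus applies to the sequence of frames, with $U=\mathcal O(V)$.

Every slot has gap at most $2\lambda_iR_i$. In a non-probing slot of frame $k$, the effective gains are within distance $2v_k$ of those under $g[k]$. By (4), the gap exceeds its value under $g[k]$ by at most $4\lambda_iR_iv_k$. Adding frame $0$, the probes and the remaining slots gives
$$
\frac{D_i(T)}{\lambda_iR_i}\le2F+4SK+F\Big(\frac K{2\beta^2}+\mathcal O(\beta+\beta^2V)\Big)=\mathcal O\Big(\frac T{\beta^2}+\beta^3+\beta^4V\Big).
$$
The choice of $\beta$ finishes the proof. ∎

### E. Static channels: proof of Theorem 4

*Convergence.* Here $h(t)=g$ and $z_t=0$. By (10), $J(t)$ converges geometrically. So do $b_i(t)=J(t)/g_i$ and, by Lemma 2(ii), $p_i(t)$. Inequality (12) bounds the gaps at the limit. Gaps are continuous on the compact set of profiles, so limit points as $\beta\to\infty$ exist and are equilibria.

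*A comparison lemma.* Call a triple $(m,I,x)$ with $m,I>0$ and $x\ge0$ *consistent* if $m_ig_i^s\le I^s$ for all $i,s$, with equality whenever $x_i^s>0$. Call the edge $(i,s)$ *tight* if equality holds. For generic $g$ the tight edges form a forest, since multiplying the equalities around a cycle would contradict genericity.

**Lemma 3.** *Let $(m,I,x)$ and $(\bar m,\bar I,\bar x)$ be consistent, and suppose that the tight edges of the second triple form a forest. Let $\kappa=\max_s\bar I^s/I^s$, and let $\mathcal B$ be the set of maximizers. Suppose that $\sum_i\bar x_i^s>\sum_ix_i^s$ for all $s\in\mathcal B$. Then some device $i$ satisfies*
$$
\bar m_i\ge\kappa m_i,\qquad\bar x_i\ge x_i,\qquad\bar x_i\ne x_i.
$$

*Proof.* Suppose not, and start from any $s\in\mathcal B$. Choose $i$ with $\bar x_i^s>x_i^s$. Then
$$
\bar m_ig_i^s=\bar I^s=\kappa I^s\ge\kappa m_ig_i^s,
$$
so $\bar m_i\ge\kappa m_i$. By our supposition, some $s'$ has $\bar x_i^{s'}<x_i^{s'}$. For this subcarrier,
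$$
\kappa I^{s'}\ge\bar I^{s'}\ge\bar m_ig_i^{s'}\ge\kappa m_ig_i^{s'}=\kappa I^{s'}.
$$
Thus $s'\in\mathcal B$, and both $(i,s)$ and $(i,s')$ are tight for the second triple.

Repeating from $s'$ produces an infinite walk along tight edges. It never reverses a step, because the sign of $\bar x-x$ alternates. This is impossible in a finite forest. ∎

*Uniqueness.* At an equilibrium, take $m_i$ from Lemma 1 and put $x_i=g_ip_i/I$. Then $(m,I,x)$ is consistent, and
$$
\sum_ix_i^s=1-\frac1{I^s},\qquad r(p_i;w_i)=\sum_s\phi(x_i^s),\qquad |p_i|=m_i\sum_sx_i^s. \tag{13}
$$
A silent device has $m_i=\lambda_i$. So in all cases $m_i=\min\{\lambda_i,\min_sI^s/g_i^s\}$.

Take two equilibria, and suppose that $\kappa=\max_s\bar I^s/I^s>1$. By (13), Lemma 3 applies. The device it provides has strictly smaller level, rate and power in the first equilibrium than in the second. This contradicts maximality in Lemma 1. By symmetry, $I=\bar I$, and hence $m=\bar m$.

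Suppose that $x\ne\bar x$, and let $H$ be the graph formed by the edges on which they differ. All its edges are tight. No subcarrier is a leaf of $H$, since the column sums agree. If device $i$ is a leaf, then its rate and power are both strictly smaller in one of the two equilibria. Maximality forces $m_i=\lambda_i$.

Put $I^0=1$. For each such device the edge $(i,0)$ is tight, and we add it to $H$. The resulting graph has an edge and at most one leaf, namely $0$. It therefore contains a cycle of tight edges, contradicting the genericity of $(g,\lambda)$. Hence $x=\bar x$, and the equilibria coincide. ∎

### F. Hard constraints: proofs of Theorem 5 and Corollary 2

A best response in the hard game is the allocation $[m_i-1/w_i]^+$ with rate exactly $R_i$. This follows from Lemma 1 with large $\lambda_i$ and $P_i$. So hard equilibria also give consistent triples satisfying (13).

*Theorem 5(a).* A hard equilibrium is an equilibrium of the penalized game whenever $\lambda_i>m_i$ and $P_i\ge|p_i|$ for all $i$. Compare it with any other equilibrium of that game as in Appendix E. No device can be a leaf of $H$, because $m_i<\lambda_i$. The fictitious subcarrier is thus not needed, and genericity of $g$ gives uniqueness. Two hard equilibria would both be equilibria of one such penalized game, so they coincide.

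*Theorem 5(b).* Suppose that a generic $g$ has no hard equilibrium. Take $\lambda_i=\lambda$ and $P_i=\lambda R_i$, and choose an equilibrium of this game, which exists by Theorem 4. By (13), no budget is tight. Some device misses its target, and therefore has $m_i=\lambda$. Consequently $I^s\ge\lambda\min_jg_j^s$ for every $s$.

The matrices $x$ have entries $x_i^s\le1-e^{-R_i}$ and acyclic supports. As $\lambda\to\infty$, a subsequence with a fixed support converges. By (13), its limit is a saturating forest.

*Theorem 5(c).* Let $\bar x$ be a saturating forest, and extend its support to a spanning tree of the complete bipartite graph. Take any gains sufficiently close to one on the tree and to $1/2$ elsewhere. Solve $\bar m_ig_i^s=\bar I^s$ along the tree, with $\bar m_1=1$. All these values are close to one. Hence $(\bar m,\bar I,\bar x)$ is consistent, and its tight edges are exactly those of the tree.

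If a hard equilibrium $(m,I,x)$ existed, its column sums would be less than one. Lemma 3 would give a device with
$$
\sum_s\phi(\bar x_i^s)>\sum_s\phi(x_i^s)=R_i,
$$
contradicting the definition of $\bar x$. ∎

*Corollary 2.* Every column of a saturating forest has at least two positive entries. Counting edges gives $2S\le M+S-1$, so $M>S$. Since $x<\phi(x)$ for $x>0$, we also have $S=\sum_{i,s}x_i^s<\sum_iR_i$. Theorem 5 now gives the first assertion.

If a profile meets the targets, then $x_i=g_ip_i/I$ satisfies
$$
\sum_sx_i^s\ge1-\prod_s(1-x_i^s)\ge1-e^{-R_i}.
$$
Summing over $i$ and using $\sum_{i,s}x_i^s<S$ gives the second assertion. ∎

## References

[1] A. Marcastel, E. V. Belmega, P. Mertikopoulos, and I. Fijalkow, "Online power optimization in feedback-limited, dynamic and unpredictable IoT networks," *IEEE Trans. Signal Process.*, 2019.

[2] J.-S. Pang, G. Scutari, F. Facchinei, and C. Wang, "Distributed power allocation with rate constraints in Gaussian parallel interference channels," *IEEE Trans. Inf. Theory*, vol. 54, no. 8, 2008; arXiv:cs/0702162.

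[3] I. Stiakogiannakis, P. Mertikopoulos, and C. Touati, "Adaptive power allocation and control in time-varying multi-carrier MIMO networks," arXiv:1503.02155, 2015.

[4] A. Bakhtiari, K. Jamieson, T. Lattimore, and L. Ratliff, "Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret," arXiv:2611.33531, 2026.

[5] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *Proc. ICML*, 2003.

[6] O. Besbes, Y. Gur, and A. Zeevi, "Non-stationary stochastic optimization," *Oper. Res.*, 2015.

[7] B. Duvocelle, P. Mertikopoulos, M. Staudigl, and D. Vermeulen, "Multiagent online learning in time-varying games," *Math. Oper. Res.*, 2023.

[8] I. Anagnostides, I. Panageas, G. Farina, and T. Sandholm, "On the convergence of no-regret learning dynamics in time-varying games," in *Proc. NeurIPS*, 2023.

[9] Y. Cheng and V. K. N. Lau, "Distributive power control algorithm for multicarrier interference network over time-varying fading channels: Tracking performance analysis and optimization," arXiv:1005.4472, 2010.

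[10] W. Yu, W. Rhee, S. Boyd, and J. M. Cioffi, "Iterative water-filling for Gaussian vector multiple-access channels," *IEEE Trans. Inf. Theory*, vol. 50, no. 1, 2004.

[11] P. Mertikopoulos, E. V. Belmega, A. L. Moustakas, and S. Lasaulce, "Distributed learning policies for power allocation in multiple access channels," *IEEE J. Sel. Areas Commun.*, 2012; arXiv:1103.3541.

[12] R. D. Yates, "A framework for uplink power control in cellular radio systems," *IEEE J. Sel. Areas Commun.*, 1995.

[13] H. R. Feyzmahdavian, M. Johansson, and T. Charalambous, "Contractive interference functions and rates of convergence of distributed power control laws," *IEEE Trans. Wireless Commun.*, 2012.

[14] K. J. Arrow, H. D. Block, and L. Hurwicz, "On the stability of the competitive equilibrium, II," *Econometrica*, 1959.

[15] N. Jindal, W. Rhee, S. Vishwanath, S. A. Jafar, and A. Goldsmith, "Sum power iterative water-filling for multi-antenna Gaussian broadcast channels," *IEEE Trans. Inf. Theory*, 2005.

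[16] C. Zhang, V. S. Varma, S. Lasaulce, and R. Visoz, "Interference coordination via power domain channel estimation," *IEEE Trans. Wireless Commun.*, 2017.
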